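\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.04in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\Pcode}{\mathcal P}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dtwo}{D^{L_2}}
\newcommand{\Adual}{A^\bot}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dist}{\operatorname{dist}}

\title{Almost Perfect Tilings Far From Every Perfect Code\\
In Hamming Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

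\begin{document}
\maketitle

\begin{abstract}
The tiling defect of a code measures the holes and overlaps left by its
radius-one balls.  Grishin and Zabokritskiy bounded it by the excess quadratic
discrepancy and asked whether a code of small defect must be close to a perfect
code.  We show that even a stretched exponentially small relative defect does
not force this.  Fix a prime power $q$ and $0<\varepsilon<1$.  At every
sufficiently large Hamming length $n$, we construct a $q$-ary code with the
cardinality $N$ of a perfect one-error code that has defect at most
$N\exp(-n^c)$ and shares at most $\varepsilon N$ words with each perfect code.
Here $c=c(q,\varepsilon)>0$.  For $q=2$, its discrepancy is within a factor
$1+\exp(-n^c)$ of the minimum.  Any randomized algorithm that distinguishes
perfect codes from codes this far from them needs more than $\exp(n^c)$
membership queries.  For each fixed $\eta>0$, a second family has defect at
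most $N^{1-c'}$, with $c'=c'(q,\eta)>0$, and differs from each perfect code in
at least $N\exp(-n^\eta)$ words.  The proofs encode hypergraphs of
Ruzsa--Szemer\'edi type in approximate quasigroups.
\end{abstract}

\section{Introduction}

A perfect code is at once an optimal packing, an optimal covering, and a
minimizer of quadratic ball discrepancy.  The last property is due to Barg
\cite{Barg} for binary codes.  Zabokritskiy \cite{Zab} extended it to all
alphabets and showed that, at the parameters of a perfect code, there are no
other minimizers.  A stability theorem for these problems would say that
nearly optimal codes arise from perfect codes by changing few words.  Grishin
and Zabokritskiy \cite{GZ} took the first step: nearly minimal discrepancy
forces the balls around the codewords to form an approximate tiling.  They
asked whether an approximate tiling must in turn be close, in symmetric
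difference, to an exact one \cite[Section~8]{GZ}.  This paper constructs very
accurate approximate tilings that are almost disjoint from every exact one.

Throughout, $q$ is a fixed prime power, and
\[
 n\triangleq\frac{q^m-1}{q-1},\qquad N\triangleq q^{n-m}
\]
are the length and cardinality of a Hamming code.  We call such an $n$ a
\emph{Hamming length}.  A \emph{perfect code} is any subset of $\F_q^n$, linear
or not, whose radius-one balls partition the space.  For an $N$-word code
$\C\subseteq\F_q^n$, the tiling defect and the discrepancy are
\[
 \Phi_1(\C)\triangleq\sum_{x\in\F_q^n}\bigl(|\C\cap B(x,1)|-1\bigr)^2,
 \qquad
 \Dtwo(\C)\triangleq\sum_{j=0}^n\sum_{x\in\F_q^n}
 \left(\frac{|\C\cap B(x,j)|}{N}-\frac{|B(x,j)|}{q^n}\right)^2,
\]
where $B(x,j)$ is the Hamming ball with center $x$ and radius $j$.

A defect of order $N$ already means that only a fraction $O(1/n)$ of the space
is covered incorrectly.  At that scale, linear codes give simple examples far
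from all perfect codes (Remark~\ref{rem:linear}).  The difficulty begins at
$\Phi_1(\C)=o(N)$.  The indicator of $\C$ is then close to a real solution of
the tiling equations (Lemma~\ref{lem:spectral}), so these equations alone
cannot separate $\C$ from the perfect codes.

Our main result shows that stability nevertheless fails far below this scale.
For each $0<\varepsilon<1$ there is $c>0$ such that, at all large Hamming
lengths, some $N$-word code satisfies
\[
 \Phi_1(\C)\leq N\exp(-n^c)
 \qquad\text{and}\qquad
 |\C\cap\Pcode|\leq\varepsilon N\quad\text{for every perfect code }\Pcode .
\]
The proof needs no structural description of perfect codes.  It uses only that
their indicators are \emph{nonnegative} solutions of the tiling equations.

The mechanism is as follows.  Concatenation turns an operation on a finite
vector space into a code, which is perfect if the operation is a quasigroup.
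We build an operation with control variables $z_1,\ldots,z_t$ that fails to be
a quasigroup only for a very sparse set of controls.  Every perfect code
induces a randomized exact version of the operation, which must make errors on
a designated part of that set.  The construction forces the distribution of
the error in the $i$th output to be independent of $z_i$.  Errors therefore
spread along whole coordinate lines in the space of controls.  It remains to
choose a sparse set with large projections, and this is what lower-bound
constructions for hypergraph removal provide.

\paragraph{Results and their scope}
The following results hold for every fixed prime power $q$ and all
sufficiently large Hamming lengths.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives the codes just described.  In the binary
case their discrepancy is also within a factor $1+\exp(-n^c)$ of the minimum.
\item Theorem~\ref{thm:exponential} gives, for each $\eta>0$, codes with defect
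at most $N^{1-c'}$ and distance at least $N\exp(-n^\eta)$ from every perfect
code.  In particular, the relative distance is not bounded by a polynomial in
$n$ times a fixed positive power of the relative defect.
\item Theorem~\ref{thm:testing} shows that replacing the defect by another
local statistic does not help.  Distinguishing perfect codes from codes that
share at most $\varepsilon N$ words with each of them requires more than
$\exp(n^c)$ membership queries.
\end{enumerate}
We treat only radius one.  Over prime-power alphabets, the nontrivial perfect
codes of larger radius have Golay parameters or just two words \cite{MS}.  Our
exponents $c,c'$ are small, and the theorems make no assertion about defects
much smaller than $N^{1-c'}$.

\paragraph{Earlier work and borrowed ideas}
Avgustinovich and Krotov \cite{AK} embed every binary one-error code in a
longer perfect code.  Krotov, \"Osterg\aa rd, and Pottonen \cite{KOP} construct
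optimal codes with shortened Hamming parameters that cannot be lengthened to
perfect codes.  These results concern exact containment at different lengths.
Closer in spirit is the study of the distance between almost and exactly
$k$-wise independent distributions \cite{AGM,OZ}, where nonnegativity is also
the obstacle.

Our concatenation is that of Phelps \cite{Phelps}; see \cite{HK} for general
$q$.  The sums in \eqref{eq:zeta} are of the kind used in the switching
constructions of Vasil'ev \cite{Vasilev} and Sch\"onheim \cite{Schonheim}.
Sparse sets with large projections go back to Ruzsa and Szemer\'edi \cite{RS},
and their relation to number-on-the-forehead protocols \cite{CFL} is developed
in \cite{LPS,AS}.  Lemma~\ref{lem:parity} uses the missing column of Grolmusz
\cite{Grolmusz} and the recurrence for column weights of Babai, G\'al, Kimmel,
and Lokam \cite{BGKL}; Ada et al.\ \cite{ACFN} used related protocols to
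construct corner-free sets.  The query bound follows the blow-up method of
graph property testing \cite{AlonShapira}, in the form of small-range random
functions \cite{Zhandry}.  The new steps are the transfer from hypergraphs to
tilings in Section~\ref{sec:operations} and the threshold form of
Lemma~\ref{lem:parity}, which makes the intersection with perfect codes small.

\paragraph{Organization}
Section~\ref{sec:main} states the theorems.  Section~\ref{sec:codes} reduces
them to a problem about operations.  Section~\ref{sec:systems} constructs the
hypergraphs, and Section~\ref{sec:operations} encodes them in operations.
Section~\ref{sec:completion} chooses the parameters and finishes the proofs.
Section~\ref{sec:consequences} treats smoothing, packing, and covering.

\section{Fractional tilings and the main results}
\label{sec:main}

A \emph{fractional tiling} is a probability distribution $\mu$ on $\F_q^n$ with
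$\mu(B(x,1))=1/N$ for all $x$.  The uniform distribution on a perfect code is
an example.  Put $k\triangleq q^{m-1}$.  Given a nontrivial additive character
$\chi$ of $\F_q$, the characters of $\F_q^n$ are the functions
$x\mapsto\chi(\langle y,x\rangle)$, and the \emph{weight} of such a character
is the Hamming weight of $y$.  The first assertion below is the classical
Lloyd condition \cite{Delsarte}.

\begin{lemma}[Spectral constraints]
\label{lem:spectral}
The Fourier transform of a fractional tiling vanishes at all weights other
than $0$ and $k$.  For every $N$-word code $\C$, there is a real function $f$
with sum one on each radius-one ball such that
$\sum_x(f(x)-\one_\C(x))^2\leq\Phi_1(\C)/q^2$.
\end{lemma}

\begin{proof}
Summation over radius-one balls multiplies a character of weight $w$ by
$1+n(q-1)-qw=q(k-w)$.  This gives the first assertion.  For the second, let $f$
be the orthogonal projection of $\one_\C$ onto the weights $0$ and $k$, and
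apply Parseval's identity.
\end{proof}

\begin{theorem}[Instability of perfect tilings]
\label{thm:main}
Let $q$ be a prime power and $0<\varepsilon<1$.  There is
$c=c(q,\varepsilon)>0$ such that, for every sufficiently large Hamming length
$n$, some $N$-word code $\C\subseteq\F_q^n$ satisfies
\begin{equation}
\label{eq:main}
 \Phi_1(\C)\leq N\exp(-n^c),
 \qquad
 \mu(\C)\leq\varepsilon\quad\text{for every fractional tiling }\mu .
\end{equation}
In particular, $|\C\cap\Pcode|\leq\varepsilon N$ for every perfect code
$\Pcode$.  If $q=2$, the same code satisfies
\begin{equation}
\label{eq:main-discrepancy}
 \Dtwo(\C)\leq\bigl(1+\exp(-n^c)\bigr)\Dtwo(\Pcode).
\end{equation}
\end{theorem}

\begin{theorem}[Exponentially small relative defect]
\label{thm:exponential}
Let $q$ be a prime power and $\eta>0$.  There is $c'=c'(q,\eta)>0$ such that,
for every sufficiently large Hamming length $n$, some $N$-word code
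$\C\subseteq\F_q^n$ satisfies
\[
 \Phi_1(\C)\leq N^{1-c'},
 \qquad
 |\C\sd\Pcode|\geq N\exp(-n^\eta)\quad\text{for every perfect code }\Pcode .
\]
\end{theorem}

Thus, for every fixed $\theta>0$, an inequality of the form
\[
 \min_{\Pcode}\frac{|\C\sd\Pcode|}{N}
 \leq e^{o(n)}\left(\frac{\Phi_1(\C)}{N}\right)^{\theta}
\]
cannot hold for all $N$-word codes.  In the last theorem, a
\emph{membership query} asks whether a chosen word belongs to the code.

\begin{theorem}[Query complexity of testing perfect codes]
\label{thm:testing}
Let $q$ be a prime power and $0<\varepsilon<1$.  There is
$c=c(q,\varepsilon)>0$ with the following property at every sufficiently large
Hamming length $n$.  Suppose that a randomized adaptive algorithm accepts each
perfect code with probability at least $2/3$.  Suppose also that it rejects,
with probability at least $2/3$, each $N$-word code that shares at most
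$\varepsilon N$ words with every perfect code.  Then it makes more than
$\exp(n^c)$ membership queries in the worst case.
\end{theorem}

\section{Codes from operations}
\label{sec:codes}

Let $G$ be a vector space over $\F_q$ of order $a>1$, and let $F:G^d\to G$.  A
\emph{line in direction $j$} is obtained by fixing all arguments except the
$j$th.  Let $\delta(F)$ be the maximum, over $j$, of the fraction of lines in
direction $j$ on which $F$ is not bijective.  Thus $\delta(F)=0$ exactly when
$F$ is a $d$-ary quasigroup.

An \emph{exact pair} is a pair of random variables $(S,Y)\in G^d\times G$ such
that $S$ is uniform and, for each $j$, the variable $Y$ is uniform
conditionally on $(S_i)_{i\neq j}$.  Its \emph{error} for $F$ is
$\Lambda\triangleq Y-F(S)$.  Put
\[
 \alpha(F)\triangleq\sup\Pr(\Lambda=0),
\]
with the supremum over all exact pairs.

\begin{lemma}[Removing a summand]
\label{lem:summand}
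Split the arguments as $S=(S',S'')$, and suppose that
$F(S)=F'(S')+F''(S'')$.  If $(S,Y)$ is an exact pair, then so is
$(S',Y-F''(S''))$, and its error for $F'$ equals $Y-F(S)$.
\end{lemma}

\begin{proof}
Given $S''$ and all but one of the entries of $S'$, the variable $Y-F''(S'')$
is uniform.  Average over $S''$.
\end{proof}

Assume that $a(d+1)\leq n$.  Define $h\geq1$ by $q^ha=q^m$, and choose
generators $u_1,\ldots,u_b$ of the $b=(q^h-1)/(q-1)$ one-dimensional subspaces
of $\F_q^h$.  Since
\[
 n=ab+\frac{a-1}{q-1},
\]
we have $b>d$, and we may divide the $n$ coordinates into $b+1$ blocks as
follows.  For $1\leq j\leq b$, block $j$ has coordinates $(j,v)$ with $v\in G$.
Block $0$ has coordinates $(0,v)$, where $v$ runs through one generator of each
one-dimensional subspace of $G$.  For $x\in\F_q^n$, put
\[
 o(x)\triangleq\sum_{j=1}^b\sum_{v}x_{j,v}u_j\in\F_q^h,
 \qquad
 \sigma_j(x)\triangleq\sum_vx_{j,v}v\in G\quad(0\leq j\leq b).
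\]
The linear map $(o,\sigma_0,\ldots,\sigma_b)$ is onto.  Indeed, each $\sigma_j$
can be prescribed within its own block, and the coordinates $(j,0)$ then adjust
$o$ without changing any $\sigma_j$.  Define
\[
 \widetilde F(s_1,\ldots,s_b)\triangleq F(s_1,\ldots,s_d)+s_{d+1}+\cdots+s_b
\]
and
\begin{equation}
\label{eq:code}
 \C_F\triangleq\bigl\{x\in\F_q^n:\ o(x)=0,\
 \sigma_0(x)=\widetilde F(\sigma_1(x),\ldots,\sigma_b(x))\bigr\}.
\end{equation}

\begin{proposition}[Transfer to Hamming space]
\label{prop:transfer}
If $a(d+1)\leq n$, then
\[
 |\C_F|=N,\qquad \Phi_1(\C_F)\leq aq^n\delta(F),\qquad
 \mu(\C_F)\leq\alpha(F)
\]
for every fractional tiling $\mu$.
\end{proposition}

\begin{proof}
Surjectivity gives $|\C_F|=q^n/(q^ha)=N$.

Fix $y\in\F_q^n$.  If $o(y)=0$, the words of $B(y,1)$ on which $o$ vanishes are
$y$ and its neighbors in block $0$.  On these words $\sigma_1,\ldots,\sigma_b$
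are constant, while $\sigma_0$ takes each value in $G$ once.  Hence
$|\C_F\cap B(y,1)|=1$.

If $o(y)\neq0$, then $o(y)=-\beta u_j$ for a unique $j\geq1$ and
$\beta\in\F_q^*$.  The words of $B(y,1)$ on which $o$ vanishes arise by adding
$\beta$ to one coordinate of block $j$.  Therefore $|\C_F\cap B(y,1)|$ is the
number of times $\widetilde F$ takes the value $\sigma_0(y)$ on the line in
direction $j$ through $(\sigma_1(y),\ldots,\sigma_b(y))$.  This number is one
if $\widetilde F$ is bijective on the line.  In any case it is at most $a$ and
has mean one as $\sigma_0(y)$ varies, so its variance is at most $a$.  For
uniform $y$ with a given value of $o(y)$, the symbols $\sigma_j(y)$ are
independent and uniform.  Since $\delta(\widetilde F)=\delta(F)$, the bound on
$\Phi_1(\C_F)$ follows.

Finally, let $X$ have distribution $\mu$.  For linear forms
$\gamma_0,\ldots,\gamma_b:G\to\F_q$, consider the character
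$x\mapsto\chi\bigl(\sum_j\gamma_j(\sigma_j(x))\bigr)$.  A nonzero $\gamma_j$
contributes $a(q-1)/q$ to its weight if $j\geq1$, and $a/q$ if $j=0$.  These
$b+1$ numbers add up to $q^ha/q=k$.  If some but not all of the forms vanish,
the weight lies strictly between $0$ and $k$, and the character has mean zero
under $\mu$ by Lemma~\ref{lem:spectral}.  Hence any $b$ of the symbols
$\sigma_0(X),\ldots,\sigma_b(X)$ are independent and uniform.  This says that
$\bigl((\sigma_1(X),\ldots,\sigma_b(X)),\sigma_0(X)\bigr)$ is an exact pair.
Its error for $\widetilde F$ vanishes whenever $X\in\C_F$, so
Lemma~\ref{lem:summand} gives $\mu(\C_F)\leq\alpha(F)$.
\end{proof}

\begin{remark}[Defect of order $N$]
\label{rem:linear}
Take $d=1$ and $F=0$.  Then $\C_F$ is linear and $\alpha(F)=1/a$.  The count in
the proof gives $\Phi_1(\C_F)=(q-1)a(a-1)N$.  For a large constant $a$, this is
the simple example mentioned in the introduction.
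\end{remark}

\section{Cylinder systems}
\label{sec:systems}

Write $[t]\triangleq\{1,\ldots,t\}$.  For $z\in Z^t$, let $z_{-i}$ denote $z$
with its $i$th entry deleted.

\begin{definition}
\label{def:system}
Let $Z$ be a finite set with $|Z|\geq2$, and let $2\leq s\leq t$.  A
\emph{$(t,s,\delta,\Delta)$-system on $Z$} consists of sets
$A_1,\ldots,A_t\subseteq Z^t$ and a probability distribution $\nu$ on $Z^t$
such that:
\begin{enumerate}
\item[(i)] membership of $z$ in $A_i$ depends only on $z_{-i}$;
\item[(ii)] at most $\delta|Z|^t$ points belong to $s$ or more of the sets
$A_i$;
\item[(iii)] $\nu$ is supported on $\bigcap_iA_i$, and for each $i$ the law
$\nu_i$ of $z_{-i}$ under $\nu$ has all point masses at most
$\Delta|Z|^{-(t-1)}$.
\end{enumerate}
\end{definition}

The sets $A_i$ form a $t$-partite $(t-1)$-uniform hypergraph whose simplices
are the points of $\bigcap_iA_i$.  Condition (ii) makes simplices rare, and
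condition (iii) makes them expensive to remove.  Our first system is the
standard one derived from arithmetic progressions \cite{RS,FR}.

\begin{lemma}[A system with fixed $t$]
\label{lem:rankin}
Let $j\geq1$ and $t=2^j+1$.  There is a constant $C_t$ such that, for every
sufficiently large prime $p$, there is a
$\bigl(t,t,1/p,\exp(C_t(\log p)^{1/(j+1)})\bigr)$-system on $\F_p$.
\end{lemma}

\begin{proof}
Rankin \cite{Rankin} proved that $[H]$ has a subset of size at least
$H\exp(-O_t((\log H)^{1/(j+1)}))$ with no nonconstant $t$-term arithmetic
progression.  Let $\mathcal R$ be such a set for $H=(p-1)/2$.  It has no such
progression modulo $p$ either, because the second differences would be
multiples of $p$ of absolute value less than $p$.  Put
\[
 g_i(z)\triangleq\sum_{l=1}^t(l-i)z_l,
 \qquad A_i\triangleq\{z\in\F_p^t:g_i(z)\in\mathcal R\}.
\]
The form $g_i$ does not involve $z_i$, and $g_1(z),\ldots,g_t(z)$ is a
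progression with difference $-\sum_lz_l$.  Thus $\bigcap_iA_i$ is defined by
$\sum_lz_l=0$ and $g_1(z)\in\mathcal R$.  It has $|\mathcal R|p^{t-2}$ points,
and each map $z\mapsto z_{-i}$ is injective on it.  The uniform distribution on
this set satisfies (iii) with $\Delta=p/|\mathcal R|$.
\end{proof}

For Theorem~\ref{thm:main}, we let $t$ grow.  We need $1/\delta$ to be doubly
exponential in $t$ while $\Delta$ is only exponential.  We also need $s$ to be
a small fraction of $t$.

\begin{lemma}[A system with a small threshold]
\label{lem:parity}
Fix $0<\theta\leq1$, and put $s\triangleq\lfloor\theta t\rfloor$ and
$L\triangleq t(2^{t-1}-1)$.  For all sufficiently large $t$, there is a
$\bigl(t,s,\exp(-2^{s/4}),2e^t\bigr)$-system on $Z=\F_2^L$.
\end{lemma}

\begin{proof}
We use the Chernoff bounds
\[
 \Pr(|X-\E X|>\beta\,\E X)\leq2e^{-\beta^2\E X/3},
 \qquad
 \Pr(X\leq(1-\beta)\E X)\leq e^{-\beta^2\E X/2}
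\]
for a binomial variable $X$ and $0<\beta<1$.

Regard $z\in Z^t$ as a binary matrix with rows $z_1,\ldots,z_t$, and let $f(v)$
be the number of its columns equal to $v\in\F_2^t$.  Let $\mathbf e_i$ be the
$i$th unit vector.  For an $s$-element set $I\subseteq[t]$, an index $i\in I$,
and $0\leq w<s$, define
\[
 T_{I,i,w}(z)\triangleq\binom{s-1}{w}^{-1}
 \sum_v\bigl(f(v)+f(v+\mathbf e_i)\bigr),
\]
where $v$ runs over the vectors of weight $w$ supported in $I\setminus\{i\}$.
This quantity does not depend on row $i$.  Let $J$ be the largest odd integer
not exceeding $(s-1)/8$.  Let $A_i$ consist of the matrices such that, for
every $s$-element set $I$ containing $i$,
\begin{equation}
\label{eq:tests}
 T_{I,i,0}(z)=0,
 \qquad
 |T_{I,i,w}(z)-t|\leq2^{-w-2}t\quad(1\leq w<J).
\end{equation}
Then (i) holds.

To prove (ii), fix $I$ and suppose that $z\in A_i$ for all $i\in I$.  Let $f_w$
be the average of $f$ over the vectors of weight $w$ supported in $I$.  By
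symmetry,
\[
 \frac1s\sum_{i\in I}T_{I,i,w}(z)=f_w+f_{w+1}.
\]
Since $f\geq0$, the first condition in \eqref{eq:tests} forces $f_1=0$.  As $J$
is odd, telescoping gives
\[
 f_J=\sum_{w=1}^{J-1}(-1)^w(f_w+f_{w+1}-t)
 \leq t\sum_{w\geq1}2^{-w-2}=\frac t4 .
\]
For a uniform matrix, $\binom sJf_J$ is binomial with mean
$\binom sJL/2^t\geq\frac38t\binom sJ$.  The last inequality requires it to be
at most two thirds of its mean.  The probability of this is at most
$\exp\bigl(-t\binom sJ/48\bigr)$.  Moreover,
$\binom sJ\geq8^J\geq2^{3s/8-7}$.  A union bound over at most $2^t$ sets $I$
proves (ii) with $\delta=\exp(-2^{s/4})$ when $t$ is large.

To prove (iii), let $\nu'$ be the distribution in which the columns are
independent and uniform on the $2^{t-1}-1$ nonzero vectors of even weight.  The
columns $0$ and $\mathbf e_i$ never occur, so $T_{I,i,0}=0$.  For $w\geq1$, the
pairs $\{v,v+\mathbf e_i\}$ in the definition of $T_{I,i,w}$ are disjoint, and
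each contains exactly one nonzero vector of even weight.  Hence
$\binom{s-1}{w}T_{I,i,w}$ is binomial with mean $t\binom{s-1}{w}$.  If
$1\leq w<J$, then $x\triangleq(s-1)/(4w)\geq2$, and
\[
 4^{-w}\binom{s-1}{w}\geq x^w\geq2^{w-1}x\geq wx=\frac{s-1}4 .
\]
Each inequality in \eqref{eq:tests} therefore fails with probability at most
$2\exp(-t(s-1)/192)$.  There are at most $t^22^t$ inequalities, so
$\nu'(\bigcap_iA_i)\geq1/2$ for large $t$.  Let $\nu$ be $\nu'$ conditioned on
this intersection.  A vector of even weight is determined by any $t-1$ of its
entries, so every point mass of $\nu_i$ is at most
\[
 2(2^{t-1}-1)^{-L}
 =2\left(1+\frac1{2^{t-1}-1}\right)^{L}|Z|^{-(t-1)}
 \leq2e^t|Z|^{-(t-1)}.\qedhere
\]
\end{proof}

\section{Operations far from every exact pair}
\label{sec:operations}

\subsection{The construction}

Fix a $(t,s,\delta,\Delta)$-system on $Z$ and a field $K\supseteq\F_q$ of order
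$Q$.  Let $\rho_1,\ldots,\rho_t\in K^r$ be vectors of which any $s-1$ are
linearly independent, and put
\[
 G\triangleq K^t\times K^r,\qquad \ell\triangleq3\lceil\log_Q|Z|\rceil .
\]
For $y\in G$ and $i\in[t]$, write $y_i\in K$ for its $i$th coordinate, and
write $y'\in K^r$ for its last $r$ coordinates.

For $z\in Z^t$ and $i\in[t]$, define a $K$-linear form on $G$ by
\[
 \lambda_{z,i}(y)\triangleq
 \begin{cases}
  \langle\rho_i,y'\rangle,&z\in A_i,\\
  y_i,&z\notin A_i.
 \end{cases}
\]
By Definition~\ref{def:system}(i), this form does not depend on $z_i$.  If $z$
lies in fewer than $s$ of the sets $A_i$, the $t$ forms are linearly
independent.  For each $z$, choose a linear map $\pi_z:G\to G$ whose first $t$
coordinates are these forms, and make it invertible whenever they are
independent.  Its last $r$ coordinates may depend on all of $z$.

The operation has $d_0\triangleq1+t\ell(Q-1)$ arguments in $G$.  One is denoted
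by $\xi$, and the others by $x^{i,l,\kappa}$, where $i\in[t]$, $l\in[\ell]$,
and $\kappa\in K^*$.  Given maps
$\varphi_1,\ldots,\varphi_t:K^\ell\to Z$, put
\begin{equation}
\label{eq:zeta}
 \zeta_{i,l}\triangleq\sum_{\kappa\in K^*}\kappa\,x^{i,l,\kappa}_i,
 \qquad
 z_i\triangleq\varphi_i(\zeta_{i,1},\ldots,\zeta_{i,\ell}),
\end{equation}
and define
\begin{equation}
\label{eq:operation}
 F_\varphi\triangleq\pi_z(\xi)+\sum_{i,l,\kappa}x^{i,l,\kappa}.
\end{equation}

Call $\varphi$ \emph{balanced} if every fiber of every $\varphi_i$ has between
$Q^\ell/(2|Z|)$ and $2Q^\ell/|Z|$ elements.  Balanced maps exist because
$Q^\ell\geq|Z|$.  If the arguments are uniform, then $\zeta$ is uniform on
$K^{t\ell}$.  For balanced $\varphi$, the variables $z_i$ are then independent,
with point masses between $1/(2|Z|)$ and $2/|Z|$.

\begin{lemma}[Few defective lines]
\label{lem:lines}
For every $\varphi$, the operation $F_\varphi$ is bijective in each argument
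$x^{i,l,\kappa}$.  It is bijective in $\xi$ whenever $z$ lies in fewer than $s$
of the sets $A_i$.  If $\varphi$ is balanced, then
$\delta(F_\varphi)\leq2^t\delta$.
\end{lemma}

\begin{proof}
Vary only $x=x^{i,l,\kappa}$.  Among the entries of $z$, only $z_i$ can change,
and it depends on $x$ only through $x_i$.  The $i$th coordinate of $\pi_z(\xi)$
is $\lambda_{z,i}(\xi)$, which stays constant.  Thus the $i$th coordinate of
$F_\varphi$ determines $x_i$, and hence $z$.  Equation \eqref{eq:operation}
then determines $x$.  The second assertion follows from the choice of $\pi_z$,
since $z$ does not involve $\xi$.  The last follows from
Definition~\ref{def:system}(ii).
\end{proof}

\subsection{Propagation of the error}

Let $\varphi$ be balanced, and let $(S,Y)$ be an exact pair with error
$\Lambda=Y-F_\varphi(S)$.  We use $\xi$ and $x^{i,l,\kappa}$ also for the
entries of $S$, and put
\[
 p_i(z)\triangleq\Pr(\Lambda_i\neq0\mid z)\qquad(i\in[t]).
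\]
The next lemma is the central step.  It holds at every value of $z$, however
unlikely that value is.

\begin{lemma}[Errors are constant along lines]
\label{lem:constant}
The function $p_i$ depends only on $z_{-i}$.
\end{lemma}

\begin{proof}
Fix $l\in[\ell]$ and a nontrivial additive character $\psi$ of $K$.  Let $g$ be
any function of the entries of $\zeta$ other than $\zeta_{i,l}$.  We claim that
\begin{equation}
\label{eq:orthogonal}
 \E\bigl[\psi(\beta\Lambda_i+\gamma\zeta_{i,l})\,g\bigr]=0
 \qquad(\beta\in K,\ \gamma\in K^*).
\end{equation}
For $\beta=0$, this holds because $\zeta$ is uniform.  For $\beta\neq0$, put
$\kappa\triangleq\beta/\gamma$.  In the expression
\[
 \beta\Lambda_i+\gamma\zeta_{i,l}
 =\beta Y_i-\beta\lambda_{z,i}(\xi)
 -\beta\sum_{i',l',\kappa'}x^{i',l',\kappa'}_i
 +\gamma\sum_{\kappa'}\kappa'x^{i,l,\kappa'}_i,
\]
the two terms containing $x^{i,l,\kappa}_i$ cancel.  Neither
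$\lambda_{z,i}(\xi)$ nor $g$ depends on $x^{i,l,\kappa}$.  Conditionally on all
the other arguments, the integrand in \eqref{eq:orthogonal} is therefore a
constant multiple of $\psi(\beta Y_i)$.  Since $Y$ is conditionally uniform,
the claim follows.

By Fourier inversion, \eqref{eq:orthogonal} says that $\zeta_{i,l}$ is
independent of the tuple formed by $\Lambda_i$ and the other entries of
$\zeta$.  Hence $\Pr(\Lambda_i\neq0\mid\zeta)$ does not depend on
$\zeta_{i,l}$.  This holds for each $l$, so it does not depend on row $i$ of
$\zeta$.  Averaging over the product set
$\prod_j\varphi_j^{-1}(z_j)$ proves the lemma.
\end{proof}

The size of the unavoidable error is governed by the linear code
\[
 \mathcal B\triangleq
 \bigl\{(\langle\rho_1,v\rangle,\ldots,\langle\rho_t,v\rangle):v\in K^r\bigr\}.
\]
With $\dist$ denoting Hamming distance and $U$ uniform on $K^t$, put
\[
 \tau\triangleq\frac1t\,\E\dist(U,\mathcal B).
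\]

\begin{lemma}[Errors at a simplex]
\label{lem:simplex}
If $z\in\bigcap_iA_i$, then $\sum_{i=1}^tp_i(z)\geq t\tau$.
\end{lemma}

\begin{proof}
Given all arguments except $\xi$, the variable $Y$ is uniform on $G$.
Consequently,
\[
 \pi_z(\xi)+\Lambda=Y-\sum_{i,l,\kappa}x^{i,l,\kappa}
\]
is uniform given $z$.  Let $U$ consist of its first $t$ coordinates.  For
$z\in\bigcap_iA_i$, the first $t$ coordinates of $\pi_z(\xi)$ form a word of
$\mathcal B$.  At least $\dist(U,\mathcal B)$ of
$\Lambda_1,\ldots,\Lambda_t$ are therefore nonzero.  Take the conditional
expectation given $z$.
\end{proof}

\subsection{Amplification}

Let $F_\varphi^{(M)}:G^{Md_0}\to G$ be the sum of $M$ copies of $F_\varphi$ on
disjoint sets of arguments, all using the same maps $\varphi_i$.

\begin{proposition}[Distance from exact pairs]
\label{prop:distance}
If $\varphi$ is balanced, then
\begin{equation}
\label{eq:one-copy}
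 \alpha(F_\varphi)\leq1-\frac{\tau}{2^t\Delta}.
\end{equation}
Moreover, for every $M\geq1$,
\begin{equation}
\label{eq:many-copies}
 \delta\bigl(F_\varphi^{(M)}\bigr)\leq2^t\delta,
 \qquad
 \alpha\bigl(F_\varphi^{(M)}\bigr)\leq1-\tau+\sqrt{\frac{2^t\Delta}{M}}.
\end{equation}
\end{proposition}

\begin{proof}
Let $P_i$ be the law of $z_{-i}$ for uniform arguments $S$, and define
\[
 \omega_i(S)\triangleq\frac{\nu_i(z_{-i})}{P_i(z_{-i})},
 \qquad
 \omega\triangleq\frac1t\sum_{i=1}^t\omega_i .
\]
Then $\E\omega=1$ and $0\leq\omega\leq2^t\Delta$.  For every exact pair,
Lemma~\ref{lem:constant} gives
\[
 \E\bigl[\omega_i(S)\one_{\{\Lambda_i\neq0\}}\bigr]=\sum_z\nu(z)p_i(z).
\]
Since $\nu$ is supported on $\bigcap_iA_i$, Lemma~\ref{lem:simplex} yields
\begin{equation}
\label{eq:weighted}
 \E\bigl[\omega(S)\one_{\{\Lambda\neq0\}}\bigr]\geq\tau .
\end{equation}
This proves \eqref{eq:one-copy}.

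On any line, only one summand of $F_\varphi^{(M)}$ varies.  The first
inequality in \eqref{eq:many-copies} thus follows from Lemma~\ref{lem:lines}.
For the second, take an exact pair with arguments
$(S^{(1)},\ldots,S^{(M)})$ and error $\Lambda$ for $F_\varphi^{(M)}$.  By
Lemma~\ref{lem:summand}, inequality \eqref{eq:weighted} holds for each
$S^{(j)}$ with this same $\Lambda$.  It therefore holds with $\omega(S)$
replaced by $\overline\omega\triangleq M^{-1}\sum_j\omega(S^{(j)})$.  The
summands of $\overline\omega$ are independent, so
\[
 \Pr(\Lambda\neq0)\geq\tau-\E|\overline\omega-1|
 \geq\tau-\sqrt{\frac{\E\omega^2}{M}}
 \geq\tau-\sqrt{\frac{2^t\Delta}{M}}.\qedhere
\]
\end{proof}

\section{Completion of the main theorems}
\label{sec:completion}

\subsection{Almost disjoint codes}
\label{sec:parameters}

\begin{proof}[Proof of \eqref{eq:main} in Theorem~\ref{thm:main}]
Choose a power $Q$ of $q$ with $\log_2Q\geq8/\varepsilon$, and put
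\[
 t\triangleq\left\lfloor\frac{\log_Qn}{6}\right\rfloor,\quad
 s\triangleq\left\lfloor\frac{\varepsilon t}4\right\rfloor,\quad
 r\triangleq s+\left\lfloor\frac t{\log_2Q}\right\rfloor,\quad
 M\triangleq8^t,\quad
 c\triangleq\frac{\varepsilon}{200\log_2Q}.
\]
All estimates below are for sufficiently large $n$.  Use the system of
Lemma~\ref{lem:parity} with $\theta=\varepsilon/4$.  Since $2^{s/4}$ is at
least a constant multiple of $n^{\varepsilon/(96\log_2Q)}$, it has
\begin{equation}
\label{eq:delta}
 \delta\leq\exp(-n^{2c}),\qquad \Delta=2e^t .
\end{equation}

Choose $\rho_1,\ldots,\rho_t\in K^r$ successively, each outside the span of
every set of at most $s-2$ earlier vectors.  These spans cover at most
$2^tQ^{s-2}<Q^r$ vectors, so the choice is possible, and any $s-1$ of the
vectors are independent.

To estimate $\tau$, put $T\triangleq t-\dist(U,\mathcal B)$.  This is the
largest number of positions in which $U$ agrees with a word of $\mathcal B$.
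By Jensen's inequality,
\[
 Q^{\E T}\leq\E Q^T\leq\sum_{v\in\mathcal B}\E Q^{\,t-\dist(U,v)}
 \leq Q^r\left(2-\frac1Q\right)^t\leq Q^r2^t .
\]
Thus $\E T\leq s+2t/\log_2Q\leq\varepsilon t/2$, and
$\tau\geq1-\varepsilon/2$.  Also, $2^t\Delta/M=2(e/4)^t$ tends to zero.  For any
balanced $\varphi$, Proposition~\ref{prop:distance} shows that
$F\triangleq F_\varphi^{(M)}$ satisfies $\alpha(F)\leq\varepsilon$ and
$\delta(F)\leq2^t\delta$.

It remains to fit $F$ into length $n$.  Since $r\leq t$, we have
$a=|G|\leq Q^{2t}$.  Since $\ell\leq3L\leq3t2^{t-1}$, the number $d=Md_0$ of
arguments satisfies $d+1\leq32^t\leq Q^t$.  Hence
\begin{equation}
\label{eq:size}
 a(d+1)\leq Q^{3t}\leq\sqrt n .
\end{equation}
By Proposition~\ref{prop:transfer}, the code $\C\triangleq\C_F$ has $N$ words
and satisfies $\mu(\C)\leq\varepsilon$ for every fractional tiling.  Using
$q^n\leq qnN$ and $a2^t\leq n$, we also obtain
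\begin{equation}
\label{eq:strong-defect}
 \Phi_1(\C)\leq qn^2N\exp(-n^{2c})\leq N\exp(-n^c).
\end{equation}
This proves \eqref{eq:main}.
\end{proof}

\subsection{The binary discrepancy}

Let $q=2$, so that $k=(n+1)/2$.  For an $N$-word code, let $\Adual_w$ be the sum
of $\bigl(N^{-1}\sum_{x\in\C}(-1)^{\langle y,x\rangle}\bigr)^2$ over the vectors
$y$ of weight $w$.  We use the identities
\begin{equation}
\label{eq:moments}
 \Dtwo(\C)=\frac1{2^n}\sum_{w=1}^n\Adual_wW(w),\qquad
 \sum_{w=1}^n\Adual_w=n,\qquad
 \sum_{w=1}^n(w-k)^2\Adual_w=\frac{k\,\Phi_1(\C)}{2N},
\end{equation}
where
\[
 W(w)\triangleq\binom{2n-2w}{n-w}\binom{2w-2}{w-1}\Big/\binom{n-1}{w-1};
\]
see \cite{Barg} and \cite[Sections~3 and~4]{GZ}.  They give
$\Dtwo(\Pcode)=nW(k)/2^n$ for a perfect code.  Because $W(w)/W(k)$ can be
exponentially large, we must locate the spectrum of our code.

\begin{proof}[Proof of \eqref{eq:main-discrepancy} in Theorem~\ref{thm:main}]
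Expanding the two conditions in \eqref{eq:code} into characters gives
\[
 \one_\C=2^{-m}\sum_{u,\gamma}
 (-1)^{\langle u,o\rangle+\gamma(\sigma_0+\cdots+\sigma_b)}\,
 (-1)^{\gamma(F(\sigma_1,\ldots,\sigma_d)+\sigma_1+\cdots+\sigma_d)},
\]
where $u\in\F_2^h$ and $\gamma$ runs over the linear forms $G\to\F_2$.  The term
with $(u,\gamma)=(0,0)$ is constant.  The map $(o,\sigma_0+\cdots+\sigma_b)$ is
the syndrome map of a Hamming code, so in every other term the first factor is
a character of weight $k$.  The second factor depends on only $ad\leq\sqrt n$
coordinates, by \eqref{eq:size}.  Hence $\Adual_w=0$ if $w\geq1$ and
$|w-k|>\sqrt n$.

The formula for $W$ gives $W(k-j)=W(k+j)$ and, for $n\geq100$,
\[
 \frac{W(k+j+1)}{W(k+j)}=\frac{n+2j}{n-2j-2}\leq1+\frac5{\sqrt n}
 \qquad(0\leq j\leq\sqrt n-1).
\]
Thus $W(w)\leq e^5W(k)$ whenever $w\geq1$ and $\Adual_w\neq0$.  By
\eqref{eq:moments},
\[
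 \frac{\Dtwo(\C)}{\Dtwo(\Pcode)}
 \leq1+\frac{e^5}n\sum_{w\notin\{0,k\}}\Adual_w
 \leq1+\frac{e^5\Phi_1(\C)}N .
\]
The first inequality in \eqref{eq:strong-defect} completes the proof.
\end{proof}

\subsection{Exponentially small relative defect}

\begin{proof}[Proof of Theorem~\ref{thm:exponential}]
Fix $j\geq1$ with $1/(j+1)<\eta$, and put $s=t=2^j+1$, $r=t-1$, and $K=\F_q$.
Let $\rho_1,\ldots,\rho_{t-1}$ be the standard basis of $K^r$, and let
$\rho_t=-\sum_{i<t}\rho_i$.  Any $t-1$ of these vectors are independent.  The
code $\mathcal B$ consists of the words with sum zero, so $\tau=(1-1/q)/t$.

Use the system of Lemma~\ref{lem:rankin}, with a prime $p$ between
$e^{\beta n}$ and $2e^{\beta n}$, and take $\varphi$ balanced.  Here
$a=q^{2t-1}$ is constant and $d_0=1+3t(q-1)\lceil\log_qp\rceil$.  For a
sufficiently small constant $\beta=\beta(q,t)>0$ and all large $n$, we therefore
have $a(d_0+1)\leq n$.  Put $\C\triangleq\C_{F_\varphi}$.
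Proposition~\ref{prop:transfer} and Lemma~\ref{lem:lines} give
\[
 \Phi_1(\C)\leq a2^tq^ne^{-\beta n}\leq N^{1-c'},
 \qquad c'\triangleq\frac{\beta}{2\log q}.
\]
Applying Proposition~\ref{prop:transfer} and \eqref{eq:one-copy} to the uniform
distribution on a perfect code $\Pcode$ gives
\[
 \frac{|\Pcode\setminus\C|}{N}\geq\frac{\tau}{2^t\Delta}
 \geq\exp\bigl(-O(n^{1/(j+1)})\bigr)\geq\exp(-n^\eta).\qedhere
\]
\end{proof}

\subsection{The query lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
Use the parameters of Section~\ref{sec:parameters}.  For arbitrary maps
$\varphi=(\varphi_1,\ldots,\varphi_t)$, let $\C(\varphi)$ be the $N$-word code
obtained from $F_\varphi^{(M)}$.  We compare two distributions of $\varphi$.

In the first, the $\varphi_i$ are independent uniformly random functions.  The
size of a fiber is binomial with mean $Q^\ell/|Z|\geq|Z|^2$.  By Chebyshev's
inequality and a union bound, $\varphi$ is balanced with probability at least
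$1-4t/|Z|=1-o(1)$.  In that case $\C(\varphi)$ shares at most $\varepsilon N$
words with every perfect code.

In the second, put $R\triangleq\lceil\exp(3n^c)\rceil$ and
$\varphi_i\triangleq g_i\circ h_i$, where $h_i:K^\ell\to[R]$ and $g_i:[R]\to Z$
are independent uniformly random functions.  Each of the $R^t$ tuples
$(g_1(j_1),\ldots,g_t(j_t))$ is uniform on $Z^t$.  By \eqref{eq:delta}, the
probability that one of them lies in $s$ or more of the sets $A_i$ is at most
\[
 R^t\delta\leq\exp(4tn^c-n^{2c})=o(1).
\]
If none does, then $F_\varphi^{(M)}$ is a quasigroup by Lemma~\ref{lem:lines},
and $\C(\varphi)$ is perfect by Proposition~\ref{prop:transfer}.

The algorithm thus accepts with probability at most $1/3+o(1)$ under the first
distribution and at least $2/3-o(1)$ under the second.  Suppose that it makes
at most $\exp(n^c)$ queries.  By \eqref{eq:code}, \eqref{eq:zeta}, and
\eqref{eq:operation}, a query can be answered by evaluating each $\varphi_i$ at
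$M$ points determined by the queried word.  Sample the values of the random
functions only when they are first needed.  Under the first distribution, each
new point receives an independent uniform value in $Z$.  The same is true under
the second until some $h_i$ takes equal values at two distinct evaluated
points.  Since $M\leq\sqrt n$, such a collision has probability at most
\[
 \frac{t\,(M\exp(n^c))^2}{R}\leq tn\exp(-n^c)=o(1).
\]
The two executions can therefore be coupled to agree with probability $1-o(1)$,
a contradiction.
\end{proof}

\section{Consequences}
\label{sec:consequences}

In this section, $q$, $\varepsilon$, $c$, $n$, and $\C$ are as in
Theorem~\ref{thm:main}.

\subsection{Smoothing}

Add independent uniform noise on $B(0,1)$ to a word with distribution $\mu$.
The output is exactly uniform if and only if $\mu$ is a fractional tiling.  For
the uniform distribution on $\C$, the chi-square divergence of the output from
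uniformity is $\Phi_1(\C)/q^n$ \cite{PB,GZ}, which is less than $\exp(-n^c)$.
Yet \eqref{eq:main} places this input at total variation distance at least
$1-\varepsilon$ from every input whose output is exactly uniform.

\subsection{Packings and coverings}

The number of holes of $\C$ and the number of pairs of codewords with
intersecting balls are both at most $\Phi_1(\C)$ \cite[Lemma~2.1]{GZ}.  Deleting
one word from each such pair leaves a code of minimum distance at least three
with at least $(1-\exp(-n^c))N$ words.  At this length, the optimal
one-error-correcting codes are the perfect codes.  Thus a code within a factor
$1-\exp(-n^c)$ of the Hamming bound can share at most $\varepsilon N$ words
with every optimal code.  Likewise, adjoining the holes to $\C$ gives a
radius-one covering with at most $(1+\exp(-n^c))N$ words that shares at most
$(\varepsilon+\exp(-n^c))N$ words with every optimal covering.

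\section{Conclusion}

Over every fixed finite field, at all large Hamming lengths, a relative tiling
defect of $\exp(-n^c)$ is compatible with almost complete disjointness from all
perfect codes.  In the binary case, so is an equally small relative excess of
discrepancy.  At this accuracy, the control of covering multiplicities in
\cite{GZ} cannot be strengthened to control of the codewords.

\paragraph{Smaller defects}
Can a code of defect at most $N^{1-c}$ have distance $\Omega(N)$ from every
perfect code?  Theorems~\ref{thm:main} and~\ref{thm:exponential} each achieve
one of these two properties, and we do not obtain both at once.  For fixed $t$,
Proposition~\ref{prop:distance} gives distance $\Omega(N)$ at length
$O(\Delta\log|Z|)$, so denser cylinder systems would directly give smaller
defects.

\paragraph{Discrepancy over larger alphabets}
The proof of \eqref{eq:main-discrepancy} uses the fact that the binary spectral
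weight varies by a bounded factor within distance $\sqrt n$ of the Lloyd root.
We have not proved the corresponding discrepancy statement for $q\geq3$.  For
large alphabets, nearly minimal discrepancy may impose more structure than a
small tiling defect does.

\end{document}
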